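# TEST DIRECTIONS FOR STRONG LEVITIN-POLYAK WELL-POSEDNESS OF MONOTONE VARIATIONAL INCLUSION PROBLEMS WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong Levitin-Polyak well-posedness of a generalized quasi-variational inclusion is defined by relaxing the inclusion along a segment $[0,\varepsilon]e$. We ask which constant directions $e$ must be checked to obtain well-posedness under relaxation by a ball. We treat monotone variational inequalities and inclusions in a reflexive Banach space $E$, assuming maximality, a boundedness condition and solvability under small linear perturbations. Let $S$ be a nonempty compact convex set and $S^\perp$ the space of functionals constant on $S$. We prove that a countable union $D$ of closed convex sets of directions suffices for all such problems with solution set $S$ if and only if $D\cap S^\perp$ positively spans $E^*$ up to a finite-dimensional subspace. In particular, the constant directions suffice exactly when $S$ is finite-dimensional. When the solution is unique, a Baire generic direction recovers the exact limiting error, although in infinite dimensions the exceptional directions may contain a translate of every $\sigma$-compact set. As an application, a monotone operator on an open subset of any Banach space is norm continuous at a point if it is norm continuous along every ray from that point.

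*2020 Mathematics Subject Classification*: 49K40, 49J40, 47H05.

*Key words and phrases*: Variational inclusion problem, Strong Levitin-Polyak well-posedness, Test direction, Monotone operator, Measure of noncompactness.

## 1. INTRODUCTION

A problem is well-posed when its approximate solutions are forced to approach its exact solutions. Tykhonov [26] formulated this requirement for minimization, and Levitin and Polyak [17] allowed the approximate solutions to be slightly infeasible. The classical theory is presented in [10].

The notion was carried over to variational inequalities by Lucchetti and Patrone [19] and to monotone inclusions by Lemaire [15]. Later work relates the well-posedness of these problems to perturbations and to fixed point problems [11, 16], and gives convergence criteria and metric characterizations for wider classes [9, 13]. In vector optimization, several competing notions are compared in [21]. Abstract variational inclusion problems were studied by Lin and Chuang [18], and their quasi-variational versions in [27, 28].

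Wang, Huang and Wong [29] introduced strong Levitin-Polyak (for short, LP) well-posedness for the generalized quasi-variational inclusion problem (GQVIP). They replace the inclusion $0\in G(x,y,u)$ by
$$0\in G(x,y,u)+[0,\varepsilon]e(x),$$
where $e$ is a given continuous mapping. Their metric characterizations hold for each fixed $e$. However, $e$ is not part of the problem, and it probes only one direction at each point. This raises the following question: *which directions have to be checked in order to know that the problem is well-posed with respect to all small errors?*

On the other hand, the known link between rays and neighborhoods for monotone operators concerns weak topologies. Kato [14] proved that weak continuity along lines implies norm-to-weak continuity; directional limits are studied further in [5]. Norm continuity is known to hold at generic points in reflexive spaces [12]. At a prescribed point it is, for subdifferentials, equivalent to Fréchet differentiability and dual to well-posedness [1, 10]. These equivalences involve all small perturbations at once. To our knowledge, no criterion by individual rays has been given.

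In this paper, we answer the question for the regular monotone problems defined by (H1)-(H3) in Section 3. The answer depends on the solution set $S$.

- Theorem 3.1 shows that, if $S$ is finite-dimensional, a generic direction among those constant on $S$ measures the ill-posedness exactly.
- Theorem 3.2 characterizes, among countable unions of closed convex sets, the sets of directions that suffice for a given compact convex $S$. If $S$ is infinite-dimensional, even all constant directions together do not suffice.
- Theorem 3.3 shows that, in infinite-dimensional separable spaces, "generic" cannot be replaced by "outside a Haar null set".

Examples show that monotonicity and solvability of the perturbed problems cannot be omitted. As applications, we treat scalar equilibrium problems and a class of quasi-variational inequalities. We also obtain a norm version of Kato's theorem and a test for Tykhonov well-posedness that needs neither convexity nor reflexivity.

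## 2. PRELIMINARIES

All spaces are real. We write $\operatorname{co}D$ for the convex hull of $D$, $\operatorname{aff}D$ for its affine hull, and $\operatorname{cone}D$ for the smallest convex cone containing $D\cup\{0\}$. A subset of a complete metric space is *residual* if its complement is meagre.

**Definition 2.1.** For nonempty subsets $P,Q$ of a Banach space, put $\operatorname{ex}(P,Q)=\sup_{x\in P}d(x,Q)$. The Hausdorff measure of noncompactness $\chi(P)$ is the infimum of the $\eta>0$ such that finitely many balls of radius $\eta$ cover $P$.

The Kuratowski measure $\mu$ used in [29] satisfies $\chi\le\mu\le2\chi$. If $P$ is bounded and $V$ is a finite-dimensional affine subspace, then $\chi(P)\le\operatorname{ex}(P,V)$.

**Lemma 2.1.** ([22, Section 1], [23]) *Let $Z$ be a Banach space and $\Phi:Z\multimap Z^*$ a maximal monotone operator with $0\in\operatorname{int}\operatorname{dom}\Phi$.*

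(i) *There are $r,M>0$ such that, for $\|p\|\le r$, the set $\Phi(p)$ is nonempty, closed, convex and bounded in norm by $M$.*

(ii) *$\Phi$ is norm-to-weak$^*$ upper semicontinuous on $\operatorname{int}\operatorname{dom}\Phi$. If $x_k\in\Phi(p_k)$ and $p_k\to0$, then every weak$^*$ cluster point of $\{x_k\}$ lies in $\Phi(0)$.*

**Lemma 2.2.** ([24], [25, Section 29]) *Let $E$ be reflexive, $A:E\multimap E^*$ maximal monotone, $x\in E$ and $\lambda>0$. Then there are $v\in E$ and $p\in A(v)$ with*
$$\|p\|=\lambda\|x-v\|,\qquad \langle p,x-v\rangle=\lambda\|x-v\|^2 .$$

**Lemma 2.3.** ([6]) *Let $g$ be a proper lower semicontinuous convex function on a Banach space $Z$, finite at $0$. Suppose that $x\in Z^*$ and $a>0$ satisfy $g(p)\ge g(0)+\langle p,x\rangle-a$ for all $p$. Then there are $q\in Z$ and $v\in\partial g(q)$ with $\|q\|\le\sqrt a$ and $\|v-x\|\le\sqrt a$.*

The last lemma is a version of Mazur's selection argument.

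**Lemma 2.4.** *Let $H_1,H_2,\dots$ be subsets of the unit ball of a reflexive space $F$. Suppose that, for each $k$ and each finite-dimensional subspace $V\subseteq F^*$, some point of $H_k$ is annihilated by $V$. Then there is a weakly null sequence with $h_k\in H_k$ for all $k$.*

*Proof.* Put $V_0=\{0\}$. Inductively, choose $h_k\in H_k$ annihilated by $V_{k-1}$, and then a finite-dimensional subspace $V_k\supseteq V_{k-1}$ such that
$$\|h\|\le2\sup\{\langle v,h\rangle:v\in V_k,\ \|v\|\le1\},\quad\forall\,h\in\operatorname{span}\{h_1,\dots,h_k\}.$$
With $\bigcup_kV_k$ in place of $V_k$, this inequality holds on the closed span of $\{h_k\}$. A weak cluster point of $\{h_k\}$ lies in that closed span and is annihilated by every $V_k$, so it is $0$. Weak compactness of the ball gives the assertion. ∎

## 3. TEST DIRECTIONS FOR STRONG LP WELL-POSEDNESS

The problem of [29] is the following.

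(GQVIP): Find $x\in X_0$ with $x\in K(x)$ and $y\in T(x)$ such that $0\in G(x,y,u)$ for all $u\in K(x)$.

Its solution set is denoted by $S$. For a continuous mapping $e$, its approximating solution sets are
$$\begin{aligned}\Omega_e(\varepsilon)=\{x:\ &d(x,X_0)\le\varepsilon,\ d(x,K(x))\le\varepsilon,\ \exists\,y\in T(x)\text{ such that}\\&0\in G(x,y,u)+[0,\varepsilon]e(x),\ \forall\,u\in K(x)\}.\end{aligned}$$
Let $\Omega(\varepsilon)$ be defined in the same way, with the closed ball of radius $\varepsilon$ about $0$ in place of $[0,\varepsilon]e(x)$.

**Definition 3.1.** The problem is *well-posed along $e$* if $S\ne\emptyset$ and every sequence $x_n\in\Omega_e(\varepsilon_n)$ with $\varepsilon_n\to0^+$ has a subsequence converging to a point of $S$. It is *well-posed in norm* if the same holds with $\Omega$ in place of $\Omega_e$.

The first notion is strong LP well-posedness in the generalized sense [29, Definition 3.2]. When $S$ is a singleton, it is strong LP well-posedness. Either notion forces $S$ to be compact.

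From now on, $E$ is a reflexive Banach space, and $B$ and $B^*$ are the closed unit balls of $E$ and $E^*$. Let $X_0\subseteq E$ be nonempty, closed and convex, with normal cone mapping $N$, and let $T:E\multimap E^*$, with empty values allowed. We take
$$K(x)\equiv X_0,\qquad G(x,y,u)=\{z\in E^*:\langle y+z,u-x\rangle\ge0\}.\tag{3.1}$$
Then (GQVIP) becomes the following problem.

(VI): Find $x\in X_0$ and $y\in T(x)$ such that $\langle y,u-x\rangle\ge0$ for all $u\in X_0$.

For $X_0=E$ this is the inclusion $0\in T(x)$. The last condition in the definition of $\Omega(\varepsilon)$ takes the familiar form $\langle y,u-x\rangle\ge-\varepsilon\|u-x\|$.

Put $A=T+N$ and $\Phi=A^{-1}$. Thus $\Phi(p)$ is the solution set of (VI) with $T-p$ in place of $T$, and $S=\Phi(0)$. We identify $e\in E^*$ with the corresponding constant mapping. The definitions give
$$\Phi(\varepsilon B^*)\subseteq\Omega(\varepsilon),\qquad\Phi([0,\varepsilon]e)\subseteq\Omega_e(\varepsilon)\subseteq\Omega(\varepsilon\max\{1,\|e\|\}).\tag{3.2}$$
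The last inclusion also holds for a bounded mapping $e$, with its supremum norm. Moreover,
$$\Omega_e(\varepsilon)=\Phi([0,\varepsilon]e)\quad\text{if }X_0=E\text{ and }e\in E^*.\tag{3.3}$$
Indeed, if $y\notin[0,\varepsilon]e$, strict separation gives $u\in E$ with $\langle y-te,u-x\rangle<0$ for all $t\in[0,\varepsilon]$.

**Definition 3.2.** (VI) is *regular* if

(H1) $T$ is monotone and $A$ is maximal monotone;

(H2) $X_0=E$, or $T$ is bounded on bounded subsets of $X_0$;

(H3) $\Phi(p)\ne\emptyset$ for all $p$ in a neighborhood of $0$.

**Remark 3.1.** By [24], (VI) is regular if $X_0$ is bounded and $T$ is maximal monotone, everywhere defined and bounded on $X_0$. Under (H1), condition (H3) holds whenever $S\ne\emptyset$ and some $\Omega(\varepsilon)$ is bounded, because $\Phi$ is then locally bounded at $0$ [23, Theorem 1]. Thus (H3) is necessary for well-posedness in norm. It plays the role of hypothesis (iv) in [29, Theorems 3.4 and 3.5].

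We first compare approximate solutions with exact solutions of perturbed problems. The resolvent argument is of the kind used for enlargements in [7]. With a view to Section 4, we use the larger sets
$$\begin{aligned}\widehat\Omega(\varepsilon)=\{x:\ &d(x,X_0)\le\varepsilon,\ \exists\,y\in T(x)\text{ such that}\\&\langle y,u-x\rangle\ge-\varepsilon(1+\|u-x\|),\ \forall\,u\in X_0\}.\end{aligned}$$

**Property 3.1.** *If (VI) is regular, there is $c>0$ such that, for all small $\varepsilon>0$,*
$$\Omega(\varepsilon)\subseteq\widehat\Omega(\varepsilon)\subseteq\Phi(c\,\varepsilon^{1/2}B^*)+c\,\varepsilon^{1/4}B .$$

*Proof.* Take $r,M$ from Lemma 2.1. If $\|p\|\le r$ and $v\in\Phi(p)$, write $p=w+\nu$ with $w\in T(v)$ and $\nu\in N(v)$. By (H2), $\|\nu\|\le L$ for a constant $L$ independent of $p$ and $v$.

Let $x\in\widehat\Omega(\varepsilon)$, with corresponding $y\in T(x)$. Then
$$\langle w,x-v\rangle\le\langle y,x-v\rangle\le\varepsilon(1+\|x-v\|),\qquad\langle\nu,x-v\rangle\le L\,d(x,X_0).$$
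Hence
$$\langle p,x-v\rangle\le\varepsilon(1+L+\|x-v\|)\quad\text{whenever }\|p\|\le r,\ v\in\Phi(p).\tag{3.4}$$
Let $\varepsilon\le r/2$. Choosing $p$ with $\|p\|=r$ and $\langle p,x\rangle=r\|x\|$ in (3.4), we get $\|x\|\le3M+L+1$. Put $c=4M+L+2$ and fix $s\in S$, so that $\|x-s\|\le c$.

Now take $v,p$ from Lemma 2.2 with $\lambda=\varepsilon^{1/2}$. Since $\langle p,v-s\rangle\ge0$,
$$\lambda\|x-v\|^2\le\langle p,x-s\rangle\le\lambda c\|x-v\|.$$
Thus $\|x-v\|\le c$ and $\|p\|\le c\,\varepsilon^{1/2}$. For small $\varepsilon$ we may therefore apply (3.4), which gives $\|x-v\|^2\le\varepsilon^{1/2}(1+L+c)\le c^2\varepsilon^{1/2}$. ∎

**Property 3.2.** *For a regular (VI), the following are equivalent:*

(a) *it is well-posed in norm;*

(b) *it is well-posed along every bounded continuous mapping $e:E\to E^*$;*

(c) *every sequence $x_k\in\Phi(p_k)$ with $p_k\to0$ has a convergent subsequence.*

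*Proof.* By (3.2), (a) implies (b). By Property 3.1 and Lemma 2.1(ii), (c) implies (a).

If (c) fails, we may assume that $\|x_k-x_l\|\ge\delta>0$ for $k\ne l$. Write $p_k=\|p_k\|q_k$ with $\|q_k\|=1$, and put
$$e(x)=\sum_k\max\{0,1-3\|x-x_k\|/\delta\}\,q_k .$$
This mapping is bounded and continuous, and $x_k\in\Omega_e(\|p_k\|+1/k)$. So (b) fails. ∎

The mapping $e$ just constructed requires prior knowledge of a bad sequence. The next property shows how a constant direction can reproduce such a sequence. It holds in any Banach space. The scale $\|p_k\|^{1/2}$ in its proof comes from Kato's argument [14]. Baire's theorem is used in a related way in [4], to make directional second-order bounds uniform.

**Property 3.3.** *Let $Z$ and $\Phi$ be as in Lemma 2.1, and let $\bar x\in\Phi(0)$. Let $\Delta\subseteq Z$ be a nonempty bounded closed convex set, each of whose elements is constant on $\Phi(0)$. Suppose that*
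$$x_k\in\Phi(p_k),\quad p_k\to0,\quad h_k\in\Delta,\quad\langle h_k,x_k-\bar x\rangle\to\alpha .$$
*Then, for every $e$ in a residual subset of $\Delta$, there are $t_n\in(0,1/n)$ and $k_n\ge n$ such that $\Phi(t_ne)\neq\emptyset$ and*
$$\langle h_{k_n},v-\bar x\rangle>\alpha-\frac1n,\quad\forall\,v\in\Phi(t_ne),\ \forall\,n.\tag{3.5}$$

*Proof.* Take $r,M$ from Lemma 2.1 and $R>\sup_{h\in\Delta}\|h\|$. Let $U_n$ be the set of $e\in\Delta$ for which there are $k\ge n$ and $0<t<\min\{1/n,r/R\}$ with
$$\Phi(te)\subseteq\{v:\langle h_k,v-\bar x\rangle>\alpha-1/n\}.$$
By Lemma 2.1(ii), $U_n$ is open in $\Delta$. It remains to show that it is dense.

Fix $e_0\in\Delta$ and $\lambda\in(0,1)$, and put
$$e_k=(1-\lambda)e_0+\lambda h_k\in\Delta,\qquad\tau_k=\|p_k\|^{1/2}+1/k .$$
For large $k$, choose any $v_k\in\Phi(\tau_ke_k)$. Monotonicity gives $\langle\tau_ke_k-p_k,v_k-x_k\rangle\ge0$, and so
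$$(1-\lambda)\langle e_0,v_k-x_k\rangle+\lambda\langle h_k,v_k-x_k\rangle\ge-2M\|p_k\|/\tau_k\to0 .$$
All weak$^*$ cluster points of $\{v_k\}$ and $\{x_k\}$ lie in $\Phi(0)$, where $e_0$ is constant. Hence $\langle e_0,v_k-x_k\rangle\to0$. It follows that $\liminf_k\langle h_k,v_k-\bar x\rangle\ge\alpha$.

Since the choice of $v_k$ was arbitrary, $e_k\in U_n$ for all large $k$. Finally, $\|e_k-e_0\|\le2\lambda R$, and $\lambda$ may be taken arbitrarily small. ∎

For a nonempty set $S\subseteq E$, put
$$S^\perp=\{e\in E^*:e\text{ is constant on }S\}.$$
This is a closed subspace, and it equals $E^*$ when $S$ is a singleton. The following theorem shows that one generic direction in $S^\perp$ measures the ill-posedness without any loss.

**Theorem 3.1.** *Let (VI) be regular and let $\operatorname{aff}S$ be finite-dimensional. Then, for every $e$ in a residual subset of $S^\perp$,*
$$\lim_{\varepsilon\to0}\chi(\Omega_e(\varepsilon))=\lim_{\varepsilon\to0}\chi(\Omega(\varepsilon)),\qquad\lim_{\varepsilon\to0}\operatorname{ex}(\Omega_e(\varepsilon),\operatorname{aff}S)=\lim_{\varepsilon\to0}\operatorname{ex}(\Omega(\varepsilon),\operatorname{aff}S),$$
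*and the same equalities hold with $\Phi([0,\varepsilon]e)$ in place of $\Omega_e(\varepsilon)$. Consequently, either (VI) is well-posed in norm, or the directions $e\in S^\perp$ along which it is well-posed form a meagre subset of $S^\perp$.*

*Proof.* Denote the two right-hand sides by $\alpha$ and $\beta$. By (3.2) and Property 3.1,
$$\alpha=\lim_{\varepsilon\to0}\chi(\Phi(\varepsilon B^*)),\qquad\beta=\lim_{\varepsilon\to0}\operatorname{ex}(\Phi(\varepsilon B^*),\operatorname{aff}S).$$
By (3.2) again, it suffices to prove that $\alpha$ and $\beta$ are lower bounds for the corresponding limits of $\Phi([0,\varepsilon]e)$. These limits do not change when $e$ is multiplied by a positive number. So it suffices to obtain the bounds on a residual subset of $\Delta=S^\perp\cap B^*$. Fix $\bar x\in S$.

We have $d(x,\operatorname{aff}S)=\max_{h\in\Delta}\langle h,x-\bar x\rangle$. Hence there are $p_k\to0$, $x_k\in\Phi(p_k)$ and $h_k\in\Delta$ with $\langle h_k,x_k-\bar x\rangle\to\beta$. Property 3.3 gives the lower bound $\beta$ for a residual set of $e\in\Delta$.

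For the other bound, take $r$ from Lemma 2.1 and put
$$H_k=\{h\in\Delta:\langle h,x-\bar x\rangle>\alpha-1/k\ \text{ for some }x\in\Phi((r/k)B^*)\}.$$
If $V\supseteq S-\bar x$ is a finite-dimensional subspace of $E$, then
$$\operatorname{ex}(\Phi((r/k)B^*),\bar x+V)\ge\chi(\Phi((r/k)B^*))\ge\alpha .$$
By the Hahn-Banach theorem, some element of $H_k$ vanishes on $V$. Lemma 2.4 now gives a weakly null sequence $h_k\in H_k$. Choose corresponding points $x_k$, and pass to a subsequence along which $\langle h_k,x_k-\bar x\rangle$ converges. Its limit is at least $\alpha$.

By Property 3.3, for a residual set of $e\in\Delta$ there are $t_n\to0^+$, $k_n\to\infty$ and $v_n\in\Phi(t_ne)$ with $\langle h_{k_n},v_n-\bar x\rangle>\alpha-1/n$. Suppose that $\Phi([0,\varepsilon]e)\subseteq P+\eta B$ with $P$ finite. Since $h_{k_n}\to0$ weakly, $\limsup_n\langle h_{k_n},v_n-\bar x\rangle\le\eta$. Thus $\eta\ge\alpha$, as required.

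Finally, suppose that (VI) is well-posed along one of the directions for which the equalities hold. Then $\operatorname{ex}(\Omega_e(\varepsilon),S)\to0$ and $S$ is compact, so $\alpha=0$. Every sequence in Property 3.2(c) is then totally bounded, and (VI) is well-posed in norm. ∎

We now turn to arbitrary compact solution sets and prescribed sets of directions.

**Definition 3.3.** Let $S\subseteq E$ be nonempty, compact and convex. A set $D\subseteq E^*$ is a *test set for $S$* if every regular (VI) with solution set $S$ that is well-posed along each $e\in D$ is well-posed in norm.

Our counterexamples come from the following construction. Building convex functions from weakly null sequences is an idea of Borwein and Fabian [2].

**Property 3.4.** *Let $g:E^*\to\mathbb R$ be convex and Lipschitz. Let $f:E\to\mathbb R$ be the conjugate of $g+\frac12\|\cdot\|^2$, and take $X_0=E$ and $T=\partial f$.*

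(i) *(VI) is regular, $S=\partial g(0)$, and $\Omega_e(\varepsilon)\subseteq\partial g([0,\varepsilon]e)+\varepsilon\|e\|B$ for all $e\in E^*$.*

(ii) *Suppose that $g\ge g(0)+\langle\cdot,x_k\rangle-a_k$ for a weakly null sequence of unit vectors $x_k$ and numbers $a_k\to0^+$. Then (VI) is not well-posed in norm.*

(iii) *If $E$ is a Hilbert space, then $T$ is single-valued and nonexpansive.*

*Proof.* The function $f$ is finite, convex and continuous, so $T$ is maximal monotone. Also $\Phi=\partial g+J$, where $J=\partial(\frac12\|\cdot\|^2)$. The set $J(p)$ is nonempty and consists of vectors of norm $\|p\|$. Together with (3.3), this gives (i).

In (ii), Lemma 2.3 gives $p_k\to0$ and $w_k\in\Phi(p_k)$ with $\|w_k-x_k\|\le2\sqrt{a_k}$. The sequence $\{w_k\}$ has no convergent subsequence, so Property 3.2 applies.

In (iii), $T$ is the resolvent $(I+\partial g)^{-1}$. ∎

The next theorem is our main result.

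**Theorem 3.2.** *Let $S\subseteq E$ be nonempty, compact and convex. Let $D\subseteq E^*$, and assume that $D\cap S^\perp$ is a countable union of closed convex sets (possibly empty). Then $D$ is a test set for $S$ if and only if*
$$\operatorname{cone}(D\cap S^\perp)+V=E^*\quad\text{for some finite-dimensional subspace }V\subseteq E^*.\tag{3.6}$$
*If (3.6) fails, there is a regular (VI) of the form in Property 3.4, with solution set $S$, which is not well-posed in norm, although for each $e\in D\cup(E^*\setminus S^\perp)$,*
$$\Omega_e(\varepsilon)\subseteq S+\varepsilon\|e\|B\quad\text{for all sufficiently small }\varepsilon>0.\tag{3.7}$$

*Proof.* Write $(D\cap S^\perp)\cup\{0\}=\bigcup_{j\ge1}\Delta_j$, where the $\Delta_j$ are nonempty, bounded, closed and convex, and $\Delta_1=\{0\}$. The sets $W_m=\operatorname{co}(\Delta_1\cup\dots\cup\Delta_m)$ are weakly compact and increasing, and
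$$\operatorname{cone}(D\cap S^\perp)=\bigcup_m mW_m .$$

Suppose that (3.6) holds. The sets $Q_m=W_m+(V\cap B^*)$ are closed, convex and increasing, they contain $0$, and $E^*=\bigcup_mmQ_m$. By Baire's theorem, some $Q_m$ has an interior point $z$. Enlarging $m$, we also have $-z/m\in Q_m$. By convexity, $\eta B^*\subseteq Q_m$ for some $\eta>0$.

Consider a regular (VI) with solution set $S$ that is not well-posed in norm. By Property 3.2, Lemma 2.1 and reflexivity, there are $p_k\to0$ and $x_k\in\Phi(p_k)$ such that $x_k\to\bar x\in S$ weakly and $\|x_k-\bar x\|\ge\delta>0$. Then
$$\eta\delta\le\max_{j\le m}\ \sup_{h\in\Delta_j}\langle h,x_k-\bar x\rangle+\sup_{h\in V\cap B^*}\langle h,x_k-\bar x\rangle ,$$
and the last term tends to $0$. After passing to a subsequence, we find one index $j$ and elements $h_k\in\Delta_j$ with $\langle h_k,x_k-\bar x\rangle\to\alpha>0$.

Apply Property 3.3 to $\Delta_j$. Since every $h_k$ is constant on $S$, we obtain $e\in\Delta_j$, $t_n\to0^+$ and $v_n\in\Phi(t_ne)$ with
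$$\langle h_{k_n},v_n-s\rangle>\alpha-1/n,\quad\forall\,s\in S .$$
As $\Delta_j$ is bounded, $\liminf_nd(v_n,S)>0$. Hence $e\ne0$, so $e\in D$, and by (3.2) the problem is not well-posed along $e$. Thus $D$ is a test set for $S$.

Conversely, suppose that (3.6) fails. Let $\{s_i\}$ be a dense sequence in $S$. After a translation, we may assume that the point $\sum_{i\ge1}2^{-i}s_i$ of $S$ is $0$. The support function $\sigma(p)=\max_{s\in S}\langle p,s\rangle$ is then nonnegative. If $\sigma(e)=0$, the nonpositive numbers $\langle e,s_i\rangle$ have weighted sum $0$, so $e$ vanishes on $S$. Therefore
$$\sigma=0\ \text{ on }S^\perp,\qquad\sigma>0\ \text{ outside }S^\perp.\tag{3.8}$$

Let $k\ge1$ and let $V\subseteq E^*$ be a finite-dimensional subspace. The closed convex set $W_k+V$ does not contain $k^{-1}B^*$, since (3.6) fails. Separating it from a point of $k^{-1}B^*$, we obtain a unit vector $x\in E$ with $\langle h,x\rangle\le1/k$ for all $h\in W_k+V$. In particular, $V$ annihilates $x$. By Lemma 2.4, there is a weakly null sequence of unit vectors $x_k$ with
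$$\langle h,x_k\rangle\le1/k,\quad\forall\,h\in W_k.\tag{3.9}$$
Define the Lipschitz convex function
$$g(p)=\max\Big\{\sigma(p),\ \sup_k\Big(\langle p,x_k\rangle-\frac1k\Big)\Big\}.$$
Then $g(0)=0$. Since $\langle p,x_k\rangle\to0$ and $\sigma\ge0$, we have $g(tp)/t\to\sigma(p)$ as $t\to0^+$, for every $p$. Hence $\partial g(0)=S$. By Property 3.4, the associated (VI) is regular, has solution set $S$, and is not well-posed in norm.

Let $e\in D\cup(E^*\setminus S^\perp)$. For all large $k$,
$$t\langle e,x_k\rangle-1/k\le t\sigma(e),\quad\forall\,t\in[0,1].$$
This follows from (3.9) if $e\in D\cap S^\perp$, and from (3.8) and $\langle e,x_k\rangle\to0$ if $e\notin S^\perp$. For the finitely many remaining $k$, the inequality holds when $t$ is small. Thus there is $t_e>0$ with $g(te)=t\sigma(e)$ for $0\le t\le t_e$.

Let $0<t<t_e$ and $v\in\partial g(te)$. Testing the subgradient inequality at $0$ and $t_ee$ gives $\langle e,v\rangle=\sigma(e)$. Consequently,
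$$g(p)\ge g(te)+\langle p-te,v\rangle=\langle p,v\rangle,\quad\forall\,p\in E^*,$$
that is, $v\in\partial g(0)=S$. Now Property 3.4(i) gives (3.7). Since $S$ is compact, the problem is well-posed along $e$. Hence $D$ is not a test set for $S$. ∎

**Corollary 3.1.** *Let $E$ be infinite-dimensional and let $S\subseteq E$ be nonempty, compact and convex.*

(i) *$E^*$ is a test set for $S$ if and only if $\operatorname{aff}S$ is finite-dimensional.*

(ii) *Every residual subset of $E^*$ is a test set for $S$ if and only if $S$ is a singleton.*

(iii) *No $\sigma$-compact set is a test set for $S$.*

*Proof.* For (i), note that $S^\perp$ has finite codimension exactly when $\operatorname{aff}S$ is finite-dimensional.

For a singleton, (ii) follows from Theorem 3.1. Otherwise, $D=E^*\setminus S^\perp$ is open and dense and violates (3.6).

For (iii), enlarge the set to a countable union $D$ of compact convex sets. The left side of (3.6) is then $\sigma$-compact, so it is not $E^*$. ∎

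**Example 3.1.** In $E=\ell^2$, take $X_0=E$ and $T=(I+\partial g)^{-1}$, where
$$g(p)=\max\Big\{\sum_k2^{-k}|p_k|,\ \sup_k\Big(p_k-\frac1k\Big)\Big\}.$$
Then $T$ is the nonexpansive gradient of a convex function, and $S$ is the Hilbert cube $\{x:|x_k|\le2^{-k}\text{ for all }k\}$. By the preceding proof, (3.7) holds for every $e\in\ell^2$. Yet the problem is not well-posed in norm.

**Example 3.2.** Let $S$ be a singleton. A closed convex cone $C\subseteq E^*$ with an interior point $e$ is a test set, because $C+\mathbb Re=E^*$. Ordering cones with empty interior, which are allowed in [29, Section 4.3], can behave differently.

Let $E=L^q(0,1)$ with $1<q<\infty$, and let $C$ be the cone of nonnegative functions in $E^*$. By Theorem 3.2, $C\cup(-C)$ is a test set, but neither $C$ nor $L^\infty(0,1)$ is. Indeed, if $V=\operatorname{span}\{v_1,\dots,v_m\}$, every element of $C+V$ or $L^\infty+V$ is bounded below by a multiple of $-(1+\sum_i|v_i|)$. This fails for some elements of $E^*$.

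**Remark 3.2.** For a closed convex cone, (3.6) is a solidity condition up to finite codimension. Conditions of this type are familiar from the theory of compactly epi-Lipschitzian convex sets [3].

The next theorem shows that the exceptional directions in Theorem 3.1 can be large in the sense of measure. For the points of non-differentiability of a convex function, a comparable contrast between category and measure was found in [20].

**Theorem 3.3.** *Let $E$ be infinite-dimensional. There is a regular (VI) with a unique solution which is not well-posed in norm, and for which the meagre set*
$$\mathcal W=\{e\in E^*:\text{(VI) is well-posed along }e\}$$
*contains a translate of every $\sigma$-compact subset of $E^*$.*

*Proof.* Let $\{x_i\}$ be a normalized basic sequence in $E$. It is weakly null by reflexivity, and it has a bounded biorthogonal sequence $\{h_i\}$ in $E^*$. Let $\{c_i\}$ be a sequence in $\{1,\frac12,\frac13,\dots\}$ taking each value infinitely often. Put
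$$\varphi_i(p)=c_i|\langle p,x_i\rangle|-\frac1i,\qquad g=\sup_i\varphi_i .$$
Then $g$ is convex and $1$-Lipschitz, $g\ge0=g(0)$, and $g(tp)/t\to0$ as $t\to0^+$. Thus $\partial g(0)=\{0\}$. Property 3.4(ii), applied to the indices with $c_i=1$, shows that the associated (VI) is not well-posed in norm. By Theorem 3.1, $\mathcal W$ is meagre.

Let $Q=\bigcup_jQ_j$ with $Q_j$ compact and increasing. Since $x_i\to0$ uniformly on each $Q_j$, we can choose $i_1<i_2<\cdots$ such that
$$c_{i_j}=\frac1j,\qquad i_j\ge8^j,\qquad|\langle q,x_i\rangle|\le4^{-j}\quad(q\in Q_j,\ i\ge i_j).$$
Put $z=\sum_j(j+1)4^{1-j}h_{i_j}$. We show that $e=z+q\in\mathcal W$ for every $m$ and $q\in Q_m$.

For $j>m$ and $i_{j-1}<i<i_j$, we have
$$c_i|\langle e,x_i\rangle|\le4^{1-j}\le\frac{(j+1)4^{1-j}-4^{-j}}{j}\le c_{i_j}|\langle e,x_{i_j}\rangle| .$$
Hence, for every $t>0$ and these $i,j$,
$$\varphi_i(te)<\varphi_{i_j}(te),\qquad\varphi_{i_j}(te)\ge t4^{1-j}-8^{-j}.\tag{3.10}$$
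In particular, $\gamma=g(te)>0$. If $\|p-te\|<\gamma/3$, then $g(p)>2\gamma/3$. On the same ball, $\varphi_i(p)\le t|\langle e,x_i\rangle|+\gamma/3<2\gamma/3$ for all large $i$. So, near $te$, $g$ is the maximum of finitely many $\varphi_i$. Therefore $\partial g(te)$ is the convex hull of the sets $\partial\varphi_i(te)\subseteq c_iB$ over the active indices, that is, those with $\varphi_i(te)=\gamma$.

Fix $l>m$. For small $t>0$, we have $\varphi_i(te)<0$ for all $i\le i_l$. By (3.10), every active index is then some $i_j$ with $j>l$. Thus $\partial g(te)\subseteq l^{-1}B$ for small $t$. Since $l$ is arbitrary, Property 3.4(i) gives $e\in\mathcal W$. ∎

**Remark 3.3.** (i) Every Radon probability measure on $E^*$ is carried by a $\sigma$-compact set, and hence by a translate of $\mathcal W$. So, for separable $E$, the set $\mathcal W$ is not Haar null in the sense of [8].

(ii) Since $g$ is even, $\mathcal W=-\mathcal W$. Since $\mathcal W$ contains a translate of every two-point set, $\operatorname{cone}\mathcal W=E^*$. Nevertheless, $\mathcal W$ is not a test set for $\{0\}$. Thus the assumption on $D\cap S^\perp$ in Theorem 3.2 cannot be omitted.

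The last example shows that monotonicity and (H3) are needed in Theorems 3.1 and 3.2.

**Example 3.3.** Let $E=X_0=\ell^2$, with unit vectors $\delta_k$.

(i) Put $T(\delta_k)=\{\delta_k,\delta_k/k\}$, and $T(x)=\{x\}$ elsewhere. This mapping is upper semicontinuous and compact-valued, and (H2) and (H3) hold. Each ray from $0$ contains at most one point $\delta_k/k$. By (3.3), $\Omega_e(\varepsilon)=[0,\varepsilon]e$ for small $\varepsilon$.

(ii) Put $T(x)=(x_k/k)_k$. Then (H1) and (H2) hold, and $\Omega_e(\varepsilon)$ is either $\{0\}$ or $[0,\varepsilon]T^{-1}e$.

In both cases $S=\{0\}$ and the problem is well-posed along every $e\in\ell^2$. It is not well-posed in norm, because $\delta_k\in\Omega(1/k)$.

## 4. APPLICATIONS

We now use the results of Section 3 to test well-posedness and continuity along rays in three other settings.

### 4.1. LP well-posedness for scalar equilibrium problems

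Let (EP) be the scalar equilibrium problem of [29, Section 4.1] with $K(x)\equiv X_0$ and the function $\langle y,u-x\rangle$. Its solution set is $S$, and its approximating solution sets are
$$\Omega_{(EP)}(\varepsilon)=\{x:d(x,X_0)\le\varepsilon,\ \exists\,y\in T(x)\text{ with }\langle y,u-x\rangle\ge-\varepsilon,\ \forall\,u\in X_0\}.$$
LP well-posedness in the generalized sense is Definition 3.1 for these sets.

**Theorem 4.1.** *Let (VI) be regular, $X_0$ bounded and $\operatorname{aff}S$ finite-dimensional. Then (EP) is LP well-posed in the generalized sense if and only if*
$$\operatorname{ex}(\Phi(te),S)\to0\quad\text{as }t\to0^+$$
*for every $e$ in some nonmeagre subset of $S^\perp$.*

*Proof.* We have
$$\Phi(\varepsilon B^*)\subseteq\Omega_{(EP)}\big(\varepsilon(1+\operatorname{diam}X_0)\big),\qquad\Omega_{(EP)}(\varepsilon)\subseteq\widehat\Omega(\varepsilon).$$
By Property 3.1, the well-posedness of (EP) is therefore equivalent to Property 3.2(c). That condition gives the stated convergence for every $e$. Conversely, a nonmeagre set meets the residual set of Theorem 3.1. Since $S$ is compact, the convergence along such a direction gives $\chi(\Omega(\varepsilon))\to0$, and hence (c). ∎

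### 4.2. Strong LP well-posedness for quasi-variational inequalities

Let $K_0\subseteq E$ be nonempty, closed and convex, and let $m:E\to E$. Denote by (QVI) the problem (GQVIP) with $X_0=E$, $K(x)=m(x)+K_0$ and $G$ as in (3.1).

**Theorem 4.2.** *Assume that $\psi=I-m$ is a homeomorphism of $E$ onto itself, and that the problem (VI) with operator $T\circ\psi^{-1}$ and constraint set $K_0$ is regular. Let $S$ be the solution set of (QVI), and assume that $\operatorname{aff}\psi(S)$ is finite-dimensional. Then (QVI) is well-posed in norm if and only if it is well-posed along every $e$ in some nonmeagre subset of $\psi(S)^\perp$.*

*Proof.* We have $d(x,K(x))=d(\psi(x),K_0)$ and $K(x)-x=K_0-\psi(x)$. Hence $\psi$ maps $S$, $\Omega(\varepsilon)$ and $\Omega_e(\varepsilon)$, for constant $e$, onto the corresponding sets of the regular (VI). A homeomorphism preserves convergence of subsequences, so Theorem 3.1 and Property 3.2 apply. ∎

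### 4.3. Continuity of monotone operators and Tykhonov well-posedness

No reflexivity is needed in this subsection. The first result is a norm counterpart of Kato's theorem [14].

**Theorem 4.3.** *Let $U$ be an open neighborhood of $0$ in a Banach space $Z$. Let $F:U\multimap Z^*$ be monotone with nonempty values, and let $\bar x\in Z^*$. If*
$$d(\bar x,F(te))\to0\quad\text{as }t\to0^+,\quad\forall\,e\in Z,$$
*then $\sup_{x\in F(p)}\|x-\bar x\|\to0$ as $p\to0$.*

*Proof.* Let $\Phi$ be a maximal monotone extension of $F$. For $\xi\in\Phi(0)$, monotonicity and the hypothesis give $\langle e,\bar x-\xi\rangle\ge0$ for all $e\in Z$. Hence $\Phi(0)=\{\bar x\}$.

If the conclusion fails, there are $\alpha>0$, $p_k\to0$, $x_k\in\Phi(p_k)$ and $h_k$ in the unit ball of $Z$ with $\langle h_k,x_k-\bar x\rangle=\alpha$. Apply Property 3.3 to this ball. We obtain $e$ and $t_n\to0^+$ with $d(\bar x,\Phi(t_ne))\ge\alpha-1/n$. This contradicts the hypothesis, since $F\subseteq\Phi$. ∎

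**Remark 4.1.** A continuous convex function is Fréchet differentiable at a point exactly when its subdifferential is single-valued and norm upper semicontinuous there [1]. By Theorem 4.3, it is enough that some selection of the subdifferential be norm continuous at that point along each ray.

**Theorem 4.4.** *Let $X$ be a Banach space, let $f:X\to\mathbb R\cup\{+\infty\}$ be any proper function, and let $\bar x\in X$. Suppose that, for each $e\in X^*$, the function $f-te$ has a global minimizer $x_t$ for all small $t>0$, and that these can be chosen so that $x_t\to\bar x$ as $t\to0^+$. Then every minimizing sequence of $f$ converges to $\bar x$. Thus the minimization of $f$ is Tykhonov well-posed.*

*Proof.* The conjugate $g=f^*$ is convex and lower semicontinuous. By hypothesis it is finite at $0$ and on an absorbing set, so Baire's theorem makes it continuous near $0$. Moreover, $x_t\in\partial g(te)$. By Theorem 4.3, applied with $Z=X^*$, we have $v_k\to\bar x$ whenever $v_k\in\partial g(p_k)$ and $p_k\to0$.

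Let $\{y_k\}$ be a minimizing sequence with finite values, and put $a_k=f(y_k)-\inf f+1/k$. Then $g\ge g(0)+\langle\cdot,y_k\rangle-a_k$. Lemma 2.3 gives $p_k\to0$ and $v_k\in\partial g(p_k)$ with $\|y_k-v_k\|\to0$. Hence $y_k\to\bar x$. The case $e=0$ of the hypothesis shows that $f$ has a minimizer, and constant minimizing sequences show that it must be $\bar x$. ∎
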